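\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\V}{\mathcal V}
\newcommand{\Ret}{\mathcal R}
\newcommand{\vx}{\bm x}
\newcommand{\vw}{\bm w}
\newcommand{\vxi}{\bm\xi}
\newcommand{\bL}{\mathbf L}
\newcommand{\bE}{\mathbf E}
\newcommand{\bC}{\mathbf C}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\dist}{dist}

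\title{Good Expanders Synchronize Every Rotation Group,\\ with Applications to Decentralized Weakly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized Riemannian methods on the Stiefel manifold $\St(d,r)$ are usually analyzed near consensus. For $r\ge d-1$ there is a topological reason: the manifold consists of one or two copies of the rotation group $\SO(d)$, and the consensus problem can have spurious local minima. We prove that it has none on $\SO(d)$ or $\St(d,d-1)$ if the graph Laplacian has condition number at most $8/7$. This threshold depends on neither the dimension nor the number $n$ of agents. It extends the global synchronization of expanders from the circle to all rotation groups, and it covers Erd\H os--R\'enyi graphs at the connectivity threshold.

As a consequence, the decentralized Riemannian subgradient method, with enough mixing and finitely many small random perturbations, solves weakly convex problems from arbitrary initial points in one connected component. With high probability it finds an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-2})$ iterations after a polynomial burn-in. We also treat noisy rotation synchronization without relaxation, where the corresponding threshold for the dual certificate is $1+\Theta(1/d)$. For fixed $d$ and Gaussian measurements of all pairs, this rules out spurious local minima, with high probability, up to noise of order $\sqrt{n/\log n}$.
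\end{abstract}

\section{Introduction}
Orthogonality constraints appear in many problems whose data are spread over a network, including subspace recovery, dictionary learning and the estimation of orientations. We study $n\ge2$ agents that jointly solve
\begin{equation}\label{eq:prob}
\min\ \frac1n\sum_{i=1}^nf_i(x_i)\qquad\text{s.t.}\quad x_1=\dots=x_n,\quad x_i\in\M .
\end{equation}
Each $f_i:\R^{d\times r}\to\R$ is $\rho$-weakly convex and may be non-smooth, and we write $f=\frac1n\sum_if_i$. For $d\ge2$ and $\St(d,r)=\{x\in\R^{d\times r}:x^\top x=I_r\}$, we set
\[
\M=\St(d,r)\quad\text{if }r<d,\qquad \M=\SO(d)\quad\text{if }r=d .
\]
Restricting to one component when $r=d$ is unavoidable, because a retraction step cannot change a determinant.

\begin{assum}\label{as:W}
The agents communicate through a symmetric, doubly stochastic matrix $W$ whose second-largest singular value satisfies $\sigma_2<1$.
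\end{assum}

Wang, Hu, Chen, Deng and So \cite{wang} proposed the decentralized Riemannian subgradient method (DRSM) for \eqref{eq:prob}. It combines local subgradient steps with gradient steps on the consensus potential
\begin{equation}\label{eq:cons}
\varphi_A(\vx)=\frac14\sum_{i,j}A_{ij}\|x_i-x_j\|_F^2,\qquad \vx=(x_1,\dots,x_n)\in\M^n,
\end{equation}
where $A=W^t$ and $t$ is the number of communication rounds per iteration. Their convergence theorem requires $\sigma_2^t\le1/(2\sqrt n)$, and it requires every agent to start within distance $1/6$ of the induced mean. We ask how much mixing makes a good initialization unnecessary.

This is first a question about the landscape of \eqref{eq:cons}. We call a smooth minimization problem \emph{benign} if every second-order critical point is a global minimizer. The difficult cases are $r=d-1$ and $r=d$. They include the dictionary learning problem of \cite{wang} and attitude synchronization on $\SO(3)$. In software one can avoid the question by broadcasting a common initial point. That is not possible when the states are physical orientations, or when agents only observe relative rotations.

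\subsection{Related work}
Convergence near consensus is established in \cite{chenA,chenB,wang}, and with one communication round per iteration in \cite{hudeng}. Globally, Markdahl, Thunberg and Goncalves \cite{mtg} showed that every connected graph synchronizes when $r\le\frac23d-1$. McRae and Boumal \cite{mb} extended this to $r\le d-2$. For $r\ge d-1$ the manifold is not simply connected, and some graphs fail \cite{markdahl}. Complete graphs remain benign \cite{ss}, and on $\SO(3)$ one can restore almost global convergence by changing the potential \cite{tav}.

Much more is known on the circle, $d=2$, where the gradient flow of \eqref{eq:cons} is the Kuramoto model. Sufficiently dense graphs synchronize \cite{lxb,kst}, and so do good expanders, by a theorem of Abdalla et al.\ \cite{abdalla}. The random graph process synchronizes once it is connected \cite{jms}. A Laplacian condition number below $2$ suffices \cite{rw}, also after diagonal normalization \cite{mcrae}. We know of no earlier expander theorem for $\SO(d)$ with $d\ge3$; see Table~\ref{tab}.

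For noisy measurements, benign landscapes are known on the circle \cite{boumal,mcrae}. For larger orthogonal groups, the results of \cite{mb,lingB} first relax each unknown by at least two extra dimensions. The generalized power method needs no relaxation, but its analysis uses a spectral initialization \cite{zb,lingA}.

\begin{table}[t]
\centering
\caption{Is the consensus potential \eqref{eq:cons} benign?}\label{tab}
\medskip
\begin{tabular}{|l|c|c|}
\hline
Manifold & All connected graphs & Good expanders\\ \hline
$r\le d-2$ & yes \cite{mtg,mb} & yes\\ \hline
circle ($d=2$) & no & yes \cite{abdalla,mcrae}\\ \hline
$r\ge d-1$, $d\ge3$ & no \cite{markdahl} & \textbf{yes, uniformly in $d$ (this paper)}\\ \hline
\end{tabular}
\end{table}

\subsection{Our contributions}
Our main result, Theorem~\ref{thm:main}, shows that \eqref{eq:cons} is benign in every dimension if the Laplacian, after some diagonal normalization, has condition number at most $8/7$. In particular $\sigma_2^t\le1/15$ suffices. For $r\ge d-1$, rings with $\sigma_2^t\ge3/5$ have spurious minima (Proposition~\ref{prop:ring}). So the number of rounds that we require is optimal in the worst case, up to an absolute factor.

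The proof starts from the test directions of \cite{mb}, which for $r\ge d-1$ only bound the disagreement. The new step is a reduction of dimension. At a spurious critical point, most of the disagreement must lie in one two-dimensional plane, and expansion then gives a contradiction.

We draw two consequences. First, Theorem~\ref{thm:drsm} removes the initialization hypothesis from DRSM, provided that $\sigma_2^t\le1/15$ or $r\le d-2$. The price is a polynomial burn-in with small independent perturbations. Second, Theorem~\ref{thm:block} shows that synchronization over $\SO(d)^n$ itself is benign if it has a dual certificate of condition number at most $1+1/(51d)$, and that $1+4/(d-2)$ does not suffice. Corollary~\ref{cor:noise} applies this to bounded and to Gaussian noise on the complete graph.

\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|_F$, $\|\cdot\|_\op$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The symmetric and skew-symmetric parts of a matrix are $\sym$ and $\skw$. Given a positive probability vector $\pi$, we put
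\[
\ip{\vx}{\bm y}_\pi=\sum_i\pi_i\ip{x_i}{y_i},\qquad \hat x=\sum_i\pi_ix_i,\qquad \V(\vx)=\sum_i\pi_i\|x_i-\hat x\|_F^2
\]
for tuples of $d\times r$ matrices. On $\M^n$ we have $\V(\vx)=r-\|\hat x\|_F^2$. Throughout,
\[
m=2-(d-r),
\]
so $m=1$ on $\St(d,d-1)$ and $m=2$ on $\SO(d)$. In proofs, $\mathcal O(\cdot)$ hides only absolute constants.

\subsection{Subgradients and stationarity}
Let every $f_i$ be $L$-Lipschitz on a bounded open convex set containing $\St(d,r)$. A Riemannian subgradient $h$ of $f_i$ at $x$ is the tangent projection of a Euclidean subgradient. It satisfies $\|h\|_F\le L$ and, by \cite[Theorem 1]{li},
\begin{equation}\label{eq:subgrad}
f_i(y)\ge f_i(x)+\ip h{y-x}-\tfrac{\rho+L}2\|y-x\|_F^2\qquad(x,y\in\M).
\end{equation}
Let $f_\lambda(x)$ and $P_{\lambda f}(x)$ be the minimum and a minimizer of $f(y)+\frac1{2\lambda}\|y-x\|_F^2$ over $y\in\M$. Let $\bar x$ be a point of $\M$ nearest to $\frac1n\sum_ix_i$. As in \cite{wang}, $\vx$ is \emph{$\varepsilon$-stationary} if both $\frac1n\sum_i\|x_i-\bar x\|_F^2$ and $\lambda^{-2}\|P_{\lambda f}(\bar x)-\bar x\|_F^2$ are at most $\varepsilon$.

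We use the polar retraction $\Ret_x(\xi)=(x+\xi)(I+\xi^\top\xi)^{-1/2}$. It satisfies
\begin{equation}\label{eq:retr}
\|\Ret_x(\xi)-x\|_F\le\|\xi\|_F,\qquad \|\Ret_x(\xi)-x-\xi\|_*\le\tfrac12\|\xi\|_F^2 .
\end{equation}
The first bound is a case of \cite[Lemma 1]{li}. The second holds because each singular value $s$ of $\xi$ gives a singular value $\sqrt{1+s^2}$ of $x+\xi$.

\subsection{Quadratic potentials on the Stiefel manifold}
Let $\cL$ be a linear operator on tuples that is self-adjoint for $\ip\cdot\cdot_\pi$ and vanishes on constant tuples. For $\vx\in\M^n$ put $\Lambda_i=\sym(x_i^\top(\cL\vx)_i)$. The Riemannian gradient and Hessian of $\frac12\ip{\vx}{\cL\vx}_\pi$ are \cite{ams}
\begin{equation}\label{eq:gH}
g_i=(\cL\vx)_i-x_i\Lambda_i,\qquad
H[\vxi]=\ip{\vxi}{\cL\vxi}_\pi-\sum_i\pi_i\ip{\Lambda_i}{\xi_i^\top\xi_i}.
\end{equation}
Here $\vxi$ is tangent, which means that every $x_i^\top\xi_i$ is skew-symmetric. We write $\lambda_{\min}(H)$ for the minimum of $H[\vxi]$ over $\|\vxi\|_\pi=1$. A point is second-order critical if $\bm g=0$ and $\lambda_{\min}(H)\ge0$.

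The next lemma is where the determinant enters.

\begin{lem}\label{lem:pair}
For $x,y\in\M$, the matrix $B=I-\sym(x^\top y)$ is positive semidefinite and has trace $\frac12\|x-y\|_F^2$. If $r\ge d-1$, then $m\|B\|_\op\le\tr B$.
\end{lem}
\begin{proof}
We have $B=\frac12(x-y)^\top(x-y)$, which proves everything except the case $m=2$. In that case $x^\top y\in\SO(d)$ is a product of rotations in mutually orthogonal planes. A rotation by $\theta$ contributes the eigenvalue $1-\cos\theta$ twice.
\end{proof}

The following test directions are those of McRae and Boumal \cite{mb}. We include the computation.

\begin{lem}\label{lem:trace}
Let $\Gamma$ range over the standard basis of $\R^{d\times r}$, and set $\xi_i^\Gamma=\Gamma-x_i\Gamma^\top x_i$. These vectors are tangent, and $\sum_\Gamma(\xi_i^\Gamma)^\top\xi_i^\Gamma=(d+r-2)I$. In particular $\sum_\Gamma\|\vxi^\Gamma\|_\pi^2\le2d^2$.

Suppose that $\cL=I-K$ for a stochastic matrix $K$ with $\pi_iK_{ij}=\pi_jK_{ji}$. Draw $(i,j)$ with probability $\pi_iK_{ij}$ and put $u=\frac12\|x_i-x_j\|_F^2$. Then
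\begin{equation}\label{eq:trace}
\sum_\Gamma\ip{\vxi^\Gamma}{\cL\vxi^\Gamma}_\pi=\E(2ru-u^2),\qquad \sum_\Gamma H[\vxi^\Gamma]=\E(mu-u^2).
\end{equation}
\end{lem}
\begin{proof}
The matrix $x_i^\top\xi_i^\Gamma=x_i^\top\Gamma-\Gamma^\top x_i$ is skew-symmetric. The first identity follows from $\sum\Gamma^\top\Gamma=dI$, $\sum\Gamma\Gamma^\top=rI$ and $\sum\Gamma^\top x\Gamma^\top=x^\top$. Next,
\[
\tfrac12\sum_\Gamma\|\xi_i^\Gamma-\xi_j^\Gamma\|_F^2=\tfrac12\|x_i\otimes x_i-x_j\otimes x_j\|_F^2=r^2-(r-u)^2 .
\]
Averaging gives the first formula in \eqref{eq:trace}. The second follows since $\sum_i\pi_i\tr\Lambda_i=\E u$.
\end{proof}

If $r\le d-2$, then $m\le0$, and \eqref{eq:trace} gives negative curvature at every point outside consensus on a connected graph. This recovers the result of \cite{mb}.

\section{A Perturbed Decentralized Riemannian Subgradient Method}\label{sec:alg}
Let $\bm g_k$ be the gradient \eqref{eq:gH} at $\vx_k$ for $\cL=I-W^t$ and uniform $\pi$. Agent $i$ obtains $g_{i,k}$ in $t$ communication rounds. It picks any Riemannian subgradient $h_{i,k}$ of $f_i$ at $x_{i,k}$ and sets
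\begin{equation}\label{eq:alg}
x_{i,k+1}=\Ret_{x_{i,k}}\bigl(-\alpha g_{i,k}-\beta_kh_{i,k}+\zeta_{i,k}\bigr).
\end{equation}
With $\zeta_{i,k}=0$ this is the DRSM of \cite{wang}.

Fix $\alpha\in(0,1/4]$ and a failure probability $\delta\in(0,1)$. Put $\nu=1-\sigma_2^t$ and $N=ndr$. For a small absolute constant $c_0>0$, define
\begin{equation}\label{eq:par}
\begin{gathered}
\gamma=\frac{\nu^6}{3000n^2d^2},\qquad T=1+\Bigl\lceil\frac{5120N}{\alpha^2\gamma^2}\Bigr\rceil,\qquad \tau=\frac{c_0\alpha\gamma^2}{T\sqrt N},\\
J=\Bigl\lceil\frac{nr}{\tau^2}+18\log\frac1\delta\Bigr\rceil,\qquad
\beta_k=\frac1L\min\Bigl\{\frac{\tau^2}{\sqrt n},\frac1{\sqrt{k+1}}\Bigr\}.
\end{gathered}
\end{equation}
At times $k=0,T,\dots,(J-1)T$, each agent independently draws a matrix with i.i.d.\ entries uniform on $[-\tau/\sqrt N,\tau/\sqrt N]$ and takes $\zeta_{i,k}$ to be its tangent projection. At all other times $\zeta_{i,k}=0$. Occasional perturbations are a standard way to leave saddle points \cite{jin}. Here they have a further purpose, because non-smoothness can make a saddle point attracting.

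\begin{exam}\label{ex:pin}
Take two agents on the circle, with $W_{ij}=1/2$ and $f_1=f_2=|\sin\theta|$. This is the absolute value of a coordinate, so it is convex in the plane. Write the two angles as $z_1$ and $\pi+z_2$. Without perturbations, \eqref{eq:alg} reads
\[
z_i\leftarrow z_i+\arctan\bigl(\tfrac\alpha2\sin(z_i-z_{3-i})-\beta_k\operatorname{sgn}(z_i)\cos z_i\bigr),\qquad \operatorname{sgn}(0)\in[-1,1].
\]
Let $\alpha\le1/4$, $0<\beta_k\le0.1$ and $\beta_{k+1}\ge0.8\beta_k$. Suppose $|z_1|,|z_2|\le2\beta_k$. Then the consensus term is at most $\beta_k/2$ in absolute value, and $\cos z_i\ge0.98$. So the new angles satisfy $|z_i|\le1.6\beta_k\le2\beta_{k+1}$. From an open set of initial points the agents thus stay nearly antipodal forever, although the consensus potential is benign.
\end{exam}

\section{Global Landscape of the Consensus Problem}
In this section $r\ge d-1$, so $m\in\{1,2\}$ and $r-m=d-2$. We first move one agent at a time. This shows that a nearly critical configuration with positive variance cannot be concentrated. Indeed, for a concentrated configuration with center $y$, the variance is close to $2(r-\ip{\hat x}y)$.

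\begin{lem}\label{lem:local}
Suppose that $\frac78\V(\vxi)\le\ip{\vxi}{\cL\vxi}_\pi\le\V(\vxi)$ for all tuples $\vxi$. If $\vx\in\M^n$ satisfies $\|\bm g\|_\pi\le\frac1{500}\V(\vx)^{1/2}$ and $\lambda_{\min}(H)\ge-\frac1{500}$, then
\begin{equation}\label{eq:spread}
\V(\vx)\le1.15\,\bigl(r-\ip{\hat x}y\bigr)\qquad\text{for all }y\in\M .
\end{equation}
\end{lem}
\begin{proof}
Let $\epsilon=1/500$ and $S_i=(1+\epsilon)I-\Lambda_i$. Apply \eqref{eq:gH} to a tangent field supported on agent $i$, and use $\ip{\vxi}{\cL\vxi}_\pi\le\|\vxi\|_\pi^2$. This gives $\ip{S_i}{\xi^\top\xi}\ge0$ for every tangent vector $\xi$ at $x_i$. With $B=I-\sym(x_i^\top y)$, we claim that
\begin{equation}\label{eq:best}
\ip{x_i-y}{x_iS_i}=\ip B{S_i}\ge0 .
\end{equation}
If $r=d-1$, the choices $\xi=ab^\top$ with $x_i^\top a=0$ show that $S_i\succeq0$, which proves the claim. If $r=d$, take $\xi=x_i(ab^\top-ba^\top)$ with $a,b$ orthonormal. This shows that the two smallest eigenvalues $\mu\le\mu'$ of $S_i$ have a nonnegative sum. In an eigenbasis of $S_i$, Lemma~\ref{lem:pair} gives
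\[
\ip B{S_i}\ge\mu B_{11}+\mu'(\tr B-B_{11})\ge\tfrac12(\mu+\mu')\tr B\ge0 .
\]

Now $x_iS_i=(1+\epsilon)x_i-(\cL\vx)_i+g_i$. Put $\ell=r-\ip{\hat x}y=\frac12\sum_i\pi_i\|x_i-y\|_F^2$ and $\V=\V(\vx)$. Averaging \eqref{eq:best} yields
\[
\tfrac78\V\le\ip{\vx}{\cL\vx}_\pi\le(1+\epsilon)\ell+\epsilon\sqrt{2\ell\V}\le(1+2\epsilon)\ell+\tfrac\epsilon2\V .
\]
Since $1.004/0.874<1.15$, the lemma follows.
\end{proof}

The next lemma is the main step. It turns \eqref{eq:spread} into a violation of the second-order condition supplied by \eqref{eq:trace}.

\begin{lem}[Reduction to a plane]\label{lem:plane}
Let $K$ be a stochastic matrix with $\pi_iK_{ij}=\pi_jK_{ji}$, whose eigenvalues on vectors of $\pi$-mean zero lie in $[0,1/8]$. Let $\vx\in\M^n$ satisfy $\V(\vx)>0$ and \eqref{eq:spread}. Draw $(X,X')=(x_i,x_j)$ with probability $\pi_iK_{ij}$, and put $v=\|X-X'\|_F^2/(2m)$. Then
\[
\E v^2>\E v+\tfrac1{50}.
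\]
\end{lem}
\begin{proof}
For every vector-valued function $\Phi$, the spectral assumption gives
\begin{equation}\label{eq:mix}
\|\E\Phi(X)\|^2\le\E\ip{\Phi(X)}{\Phi(X')}\le\tfrac78\|\E\Phi(X)\|^2+\tfrac18\E\|\Phi(X)\|^2 .
\end{equation}
Suppose that the conclusion fails. Then
\begin{equation}\label{eq:contra}
\E(v-\tfrac12)^2\le0.27,\qquad\text{and hence}\qquad \E v\le1.02 .
\end{equation}
Multiply all $x_i$ on the left and right by fixed orthogonal matrices, of determinant one if $r=d$. We may thus assume that $\hat x$ is diagonal, with entries $1\ge s_1\ge\dots\ge s_r$. Here $s_r\ge0$ if $m=1$, and $s_{d-1}\ge|s_d|$ if $m=2$. Define
\[
a_j=1-s_j,\qquad s^2=\frac1m\sum_{j=d-1}^rs_j^2,\qquad \omega=\frac1m\sum_{j=1}^{d-2}(1-s_j^2).
\]
Then $\V(\vx)=m(1-s^2+\omega)$. Taking $\Phi(X)=X$ in \eqref{eq:mix} gives $m\,\E v\ge\frac78\V(\vx)$. So by \eqref{eq:contra},
\begin{equation}\label{eq:omega}
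\omega\le0.166+s^2 .
\end{equation}

\emph{Step 1: the last $m$ columns have small mean.} Apply \eqref{eq:spread} with $y$ equal to the first $r$ columns of $I_d$. Since $\V(\vx)=\sum_ja_j(1+s_j)>0$, we get
\begin{equation}\label{eq:as}
\sum_ja_js_j\le0.15\sum_ja_j,\qquad \sum_ja_j>0 .
\end{equation}
If $m=1$, this gives $0\le s_r\le0.15$.

If $m=2$, put $p=(s_{d-1}+s_d)/2$ and $q=(s_{d-1}-s_d)/2$. Both are nonnegative, and $s^2=p^2+q^2$. Apply Lemma~\ref{lem:pair} to $X$ and $I_d$ and take expectations. This gives $2a_d\le\sum_ja_j$, which we use twice. First,
\[
\sum_ja_js_j\ge s_{d-1}\sum_{j<d}a_j+s_da_d\ge p\sum_ja_j ,
\]
so $p\le0.15$ by \eqref{eq:as}. Second, $\sum_{j\le d-2}a_j\ge a_d-a_{d-1}=2q$. As $s_j\ge s_{d-1}\ge q$ for $j\le d-2$, we obtain
\[
\omega=\frac12\sum_{j\le d-2}a_j(1+s_j)\ge q+q^2 .
\]
Comparison with \eqref{eq:omega} gives $q\le0.166+p^2\le0.1885$. For both values of $m$ we conclude that
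\begin{equation}\label{eq:small}
s^2\le0.059,\qquad\omega\le0.225 .
\end{equation}

\emph{Step 2: these columns lie mostly in one plane.} For $d-1\le j\le r$, let $b_j=\E(X_{d-1,j}^2+X_{d,j}^2)$. The columns of $X$ have norm one and its rows have norm at most one. Hence
\[
\sum_{j=d-1}^r(1-b_j)=\sum_{l\le d-2}\ \sum_{j=d-1}^r\E X_{lj}^2\le\sum_{l\le d-2}(1-\E X_{ll}^2)\le m\omega .
\]
Choose $j$ uniformly among the last $m$ indices, independently of $(X,X')$, and put $c=\ip{Xe_j}{X'e_j}$. The upper bound in \eqref{eq:mix}, with $\Phi(X)=Xe_j$, gives
\[
\E c\le(7s^2+1)/8\le0.177 .
\]
Now take $\Phi(X)=Xe_je_j^\top X^\top$. For fixed $j$, the last $2\times2$ block of $\E\Phi(X)$ has trace $b_j$, so $\|\E\Phi(X)\|_F^2\ge b_j^2/2$. The lower bound in \eqref{eq:mix}, Jensen's inequality and \eqref{eq:small} give
\begin{equation}\label{eq:c2}
\E c^2\ge(1-\omega)^2/2>0.3 .
\end{equation}

\emph{Step 3: contradiction.} Lemma~\ref{lem:pair} gives $v\ge1-c$. We claim that
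\[
9(v-\tfrac12)^2\ge8c^2-10c+2 .
\]
For $\frac12\le c\le1$, the right side equals $2(4c-1)(c-1)\le0$. For $c\le\frac12$, the left side is at least $9(\frac12-c)^2$, which exceeds the right side by $(c+\frac12)^2$. Taking expectations and using \eqref{eq:contra}, we get $8\,\E c^2\le2.43+1.77-2=2.2$. This contradicts \eqref{eq:c2}.
\end{proof}

Let $A$ be the symmetric nonnegative weight matrix of a connected graph, with Laplacian $\cL_A=\operatorname{Diag}(A1_n)-A$. For a positive diagonal matrix $D$, let $\kappa(A,D)$ be the ratio of the largest to the smallest nonzero eigenvalue of $D^{-1}\cL_A$. The idea of allowing such a $D$ is taken from \cite{mcrae}.

\begin{thm}[Benign landscape in every dimension]\label{thm:main}
Let $d\ge2$, and let $\M$ be $\SO(d)$ or $\St(d,d-1)$. If $\kappa(A,D)\le8/7$ for some $D$, then every second-order critical point of $\varphi_A$ on $\M^n$ satisfies $x_1=\dots=x_n$.

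More precisely, let $\pi_i=D_{ii}/\tr D$, and let $\cL$ be $D^{-1}\cL_A$ scaled to have largest eigenvalue one. Then every $\vx\in\M^n$ with $\V(\vx)>0$ satisfies
\begin{equation}\label{eq:strict}
\|\bm g\|_\pi>\frac{\V(\vx)^{1/2}}{500}\qquad\text{or}\qquad\lambda_{\min}(H)<-\frac1{125d^2}.
\end{equation}
\end{thm}
\begin{proof}
The function $\frac12\ip{\vx}{\cL\vx}_\pi$ is a positive multiple of $\varphi_A$, so it suffices to prove \eqref{eq:strict}. The matrix $K=I-\cL$ is self-adjoint for $\pi$, its rows sum to one, and its eigenvalues on vectors of mean zero lie in $[0,1/8]$. Its off-diagonal entries are nonnegative. So are its diagonal entries, because it is positive semidefinite. Thus $K$ is stochastic.

If \eqref{eq:strict} fails, then Lemma~\ref{lem:local} gives \eqref{eq:spread}. By Lemmas~\ref{lem:trace} and~\ref{lem:plane},
\[
\sum_\Gamma H[\vxi^\Gamma]=m^2(\E v-\E v^2)<-\tfrac1{50}.
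\]
Since $\sum_\Gamma\|\vxi^\Gamma\|_\pi^2\le2d^2$, we get $\lambda_{\min}(H)<-1/(100d^2)$, a contradiction.
\end{proof}

When $\varphi_A$ is benign, its gradient flow converges to consensus from almost every initial point. This is a standard consequence of \L ojasiewicz's theorem and the center-stable manifold theorem; see \cite{mb}.

\begin{cor}\label{cor:graphs}
In each of the following cases, $\varphi_A$ is benign on $\M^n$ for all $d\ge2$ and $r\le d$ simultaneously. In (iii) and (iv) this holds with probability tending to one as $n\to\infty$.
\begin{enumerate}
\item[(i)] $A=W^t$, where $W$ satisfies Assumption~\ref{as:W} and $\sigma_2^t\le1/15$.
\item[(ii)] $A$ is a simple graph of minimum degree at least $15n/16$.
\item[(iii)] $A$ is a uniformly random regular graph of fixed degree $k\ge900$.
\item[(iv)] $A$ is an Erd\H os--R\'enyi graph with edge probability at least $(1+\epsilon)\log n/n$ for a fixed $\epsilon>0$, or the random graph process stopped when it becomes connected.
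\end{enumerate}
\end{cor}
\begin{proof}
The case $r\le d-2$ is covered by \cite{mb}, so we only check that $\kappa\le8/7$. In (i), the nonzero eigenvalues of $\cL_A$ lie in $[14/15,16/15]$. In (ii), the Laplacian of the complement has norm at most $n/8$, so they lie in $[7n/8,n]$. In (iii), the nontrivial adjacency eigenvalues are at most $2\sqrt{k-1}+o(1)<k/15$ in absolute value \cite{friedman}. In (iv), take $D$ to be the degree matrix. The graph is connected, and the nonzero eigenvalues of $D^{-1}\cL_A$ are $1+o(1)$ \cite{hkp}.
\end{proof}

Part (i) needs only $t=\mathcal O(1/(1-\sigma_2))$. The classical twisted states \cite{wsg,markdahl} show that this order is necessary.

\begin{prop}\label{prop:ring}
Let $r\ge d-1$, and let $W$ be the ring on $n\ge5$ nodes with $W_{ii}=1/2$ and $W_{i,i\pm1}=1/4$. If $\sigma_2^t\ge3/5$, then $\varphi_{W^t}$ has a local minimizer outside consensus.
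\end{prop}
\begin{proof}
The operator $\cL=I-W^t$ has the eigenvalue $\mu_k=1-\cos^{2t}(\pi k/n)$ on the $k$-th Fourier mode. Put $q=\sigma_2^t=1-\mu_1$. From $0\le\cos(2\pi/n)\le\cos^4(\pi/n)$ we get $\mu_2\ge1-q^4>2\mu_1$.

Let $o_j$ consist of the first $m$ columns of the planar rotation by $2\pi j/n$, and let $x_j=I_{d-2}\oplus o_j$. This point is critical, with $\Lambda_j=0\oplus\mu_1I_m$. By \eqref{eq:gH}, the Hessian splits over three types of tangent fields.

On skew-symmetric upper-left blocks, it is the quadratic form of $\cL$, which vanishes only on constants. On rotations of the blocks $o_j$, its eigenvalues are $(\mu_{k+1}+\mu_{k-1})/2-\mu_1$, which are positive for $k\ne0$. Finally, for each $l\le d-2$, a field can have $p_j\in\R^2$ at the bottom of column $l$ and $w_j=-o_j^\top p_j$ at the end of row $l$. With averages taken over $j$, its Hessian is
\[
\ip{\bm p}{\cL\bm p}_\pi+\ip{\vw}{\cL\vw}_\pi-\mu_1\|\vw\|_\pi^2\ge\mu_1\bigl(\V(\bm p)-\|\hat w\|^2\bigr)\ge0 .
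\]
The last step holds because $\hat o=0$, so that $-\hat w$ is the average of $o_j^\top(p_j-\hat p)$. Equality forces $p_j=\hat p+o_jb$ for a fixed $b\in\R^m$.

Thus $H\succeq0$, and every null direction is tangent to the orbit of $\vx$ under common left and right rotations. The potential is constant on this orbit, so $\vx$ is a local minimizer.
\end{proof}

\section{Global Convergence}
We now apply the landscape theorem to \eqref{eq:alg}. In this section $\|\cdot\|$ and $\ip\cdot\cdot$ are the unweighted Frobenius norm and inner product on tuples. This changes neither $\bm g$ nor the eigenvalues of $H$. We write
\[
\varphi=\varphi_{W^t}=\tfrac12\ip{\vx}{\cL\vx}\in[0,nr],\qquad \Delta_k=\sqrt{n\V(\vx_k)},\qquad \bm e_k=\bm\zeta_k-\beta_k\bm h_k .
\]

\begin{assum}\label{as:mix}
Either $r\le d-2$ and $t\ge1$ is arbitrary, or $\sigma_2^t\le1/15$.
\end{assum}

\begin{lem}[Reaching consensus]\label{lem:enter}
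Let Assumptions~\ref{as:W} and~\ref{as:mix} hold, and use the parameters \eqref{eq:par}. For every $\vx_0\in\M^n$, with probability at least $1-\delta$ there is $k<JT$ with $\Delta_k\le\nu/6$.
\end{lem}
\begin{proof}
Whenever $\Delta_k>\nu/6$, we have
\begin{equation}\label{eq:alt}
\|\bm g_k\|\ge\gamma\qquad\text{or}\qquad\lambda_{\min}(H)\le-\gamma\ \text{ at }\vx_k .
\end{equation}
For $r\ge d-1$ this follows from \eqref{eq:strict}, as the largest eigenvalue of $I-W^t$ is at least $14/15$. For $r\le d-2$, Lemma~\ref{lem:trace} gives $\lambda_{\min}(H)\le-(\E u)^2/(2d^2)$, and $\E u\ge\nu\Delta_k^2/n\ge\nu^3/(36n)$.

We have $\|\cL\|_\op\le2$ and $\|(\cL\vx)_i\|_\op\le2$. So \eqref{eq:retr} gives $\varphi(\Ret_{\vx}(\vxi))\le\varphi(\vx)+\ip{\bm g}{\vxi}+2\|\vxi\|^2$. As $\alpha\le1/4$, it follows that
\begin{equation}\label{eq:desc}
\varphi(\vx_{k+1})\le\varphi(\vx_k)-\tfrac\alpha4\|\bm g_k\|^2+\tfrac2\alpha\|\bm e_k\|^2 .
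\end{equation}
Divide the first $JT$ iterations into epochs of length $T$. Since $\|\bm\zeta_k\|\le\tau$ and $\|\beta_k\bm h_k\|\le\tau^2$, each epoch has $\sum\|\bm e_k\|^2\le2\tau^2$. Call an epoch \emph{productive} if $\sum\|\alpha\bm g_k\|^2\ge80\tau^2$. By \eqref{eq:desc}, any epoch raises $\varphi$ by at most $4\tau^2/\alpha$, and a productive one lowers it by at least $16\tau^2/\alpha$.

We claim that an epoch that starts with $\Delta_k>\nu/6$ is productive with conditional probability at least $1/2$. Number its iterations from zero. If $\|\bm g_0\|\ge\gamma$, it is always productive. Otherwise, by \eqref{eq:alt}, the Hessian at $\vx_0$ has a unit eigenvector $\bm v$ with eigenvalue $-\gamma'$, where $\gamma\le\gamma'\le2$. By Ball's cube slicing theorem \cite{ball}, the density of $\ip{\bm\zeta_0}{\bm v}$ is at most $\sqrt N/(\sqrt2\tau)$. Put $a_k=\ip{\bm g_k}{\bm v}$. With probability at least $1/2$,
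\begin{equation}\label{eq:kick}
\bigl|(1+\alpha\gamma')a_0-\gamma'\ip{\bm\zeta_0}{\bm v}\bigr|\ge\frac{\gamma\tau}{4\sqrt N}.
\end{equation}

Suppose that \eqref{eq:kick} holds and the epoch is not productive. By Cauchy--Schwarz, the norms of its steps sum to at most $R=11\tau\sqrt T$. So $\|\vx_k-\vx_0\|\le R$, and by Lemma~\ref{lem:pair} the normal component of $\vx_k-\vx_0$ has norm at most $R^2/2$. The gradient in \eqref{eq:gH} is a cubic polynomial map, whose first two derivatives are bounded by absolute constants on the convex hull of $\M^n$. Therefore $a_k=a_0-\gamma'\ip{\vx_k-\vx_0}{\bm v}+\mathcal O(R^2)$. Together with \eqref{eq:retr}, this gives
\[
a_{k+1}=(1+\alpha\gamma')a_k-\gamma'\ip{\bm\zeta_k}{\bm v}+\mathcal O(T\tau^2).
\]
For small $c_0$ the error term is at most $\alpha\gamma^2\tau/(8\sqrt N)$. Since $\bm\zeta_k=0$ for $1\le k<T$, induction gives $|a_k|\ge\gamma\tau/(8\sqrt N)$ for these $k$. Hence $\sum\|\alpha\bm g_k\|^2\ge(T-1)\alpha^2\gamma^2\tau^2/(64N)\ge80\tau^2$. This contradiction proves the claim.

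By the Azuma--Hoeffding inequality, with probability at least $1-e^{-J/18}\ge1-\delta$, at least $J/3$ epochs are productive or start with $\Delta_k\le\nu/6$. If none started with $\Delta_k\le\nu/6$, then $\varphi$ would fall by at least $8J\tau^2/(3\alpha)>nr$, which is impossible.
\end{proof}

Once the agents are close, the Moreau envelope argument of \cite{dd,li,wang} applies. We give the details because our condition on $t$ differs from that of \cite{wang}.

\begin{thm}[Iteration complexity from any initialization]\label{thm:drsm}
Let Assumptions~\ref{as:W} and~\ref{as:mix} hold, and let $0<\lambda\le1/(4(\rho+L))$. Run the perturbed method \eqref{eq:alg}--\eqref{eq:par} from any $\vx_0\in\M^n$. There are an absolute constant $C$ and a number $k_0$, polynomial in $n,d,\alpha^{-1},\nu^{-1},(\lambda L)^{-1}$ and $\log(1/\delta)$, such that with probability at least $1-\delta$, for all $k\ge k_0$,
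\begin{align*}
\frac1n\sum_i\|x_{i,k}-\bar x_k\|_F^2&\le\frac C{\alpha^2\nu^2k},\\
\min_{k\le l\le2k}\frac{\|P_{\lambda f}(\bar x_l)-\bar x_l\|_F^2}{\lambda^2}&\le\frac{CL}{\sqrt k}\Bigl(L\sqrt r+\frac1{\lambda\alpha^2\nu^2}\Bigr).
\end{align*}
\end{thm}
\begin{proof}
\emph{Consensus.} By Lemma~\ref{lem:pair} each $\Lambda_i$ is positive semidefinite, so
\begin{equation}\label{eq:Lam}
\sum_i\|\Lambda_i\|_F\le\sum_i\tr\Lambda_i=\ip{\vx_k}{\cL\vx_k}\le2\Delta_k^2 .
\end{equation}
Also $\|\bm g_k\|\le2\Delta_k$. From \eqref{eq:retr} and \eqref{eq:gH} we obtain
\[
\Delta_{k+1}\le(1-\alpha\nu)\Delta_k+3\alpha\Delta_k^2+2\|\bm e_k\| .
\]
If $\Delta_k\le\nu/6$, the right side is at most $(1-\alpha\nu/2)\Delta_k+2\|\bm e_k\|$. This is again at most $\nu/6$, since $\|\bm e_k\|\le2\tau\le\alpha\nu^2/24$. On the event of Lemma~\ref{lem:enter}, the contraction therefore holds for all $k\ge JT$, with $\|\bm e_k\|\le\sqrt{n/(k+1)}$.

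Unroll it from time $\lceil k/2\rceil$. For a polynomial $k_0$ and all $k\ge k_0$, we get
\[
\frac{\Delta_k}{\sqrt n}\le\epsilon_k:=\frac7{\alpha\nu\sqrt k}\le1,\qquad \beta_k=\frac1{L\sqrt{k+1}}\le\lambda .
\]
The singular values $s_j$ of $\hat x_k$ satisfy $\sum_j(1-s_j)\le\sum_j(1-s_j^2)\le\epsilon_k^2$. So the polar factor of $\hat x_k$ is within $\epsilon_k^2$ of $\hat x_k$, and its mean squared distance to the agents is at most $2\epsilon_k^2$. The two components of $\St(d,d)$ are at distance $2$, so this factor lies in $\M$ and equals $\bar x_k$. This proves the first bound.

\emph{Stationarity.} Average \eqref{eq:alg} over the agents. The tuple $\cL\vx_k$ has mean zero, so \eqref{eq:retr} and \eqref{eq:Lam} give
\[
\bar x_{k+1}=\bar x_k-\beta_k\hat h_k+\mathcal O(\epsilon_k^2).
\]
Let $y=P_{\lambda f}(\bar x_k)$ and $b_k=\|y-\bar x_k\|_F$. Then $f(y)-f(\bar x_k)\le-b_k^2/(2\lambda)$, and hence $b_k\le2\lambda L\le1$. Averaging \eqref{eq:subgrad} at the points $x_{i,k}$ gives
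\[
\ip{\hat h_k}{y-\bar x_k}\le f(y)-f(\bar x_k)+3L\epsilon_k+(\rho+L)(b_k^2+2\epsilon_k^2)\le-\frac{b_k^2}{4\lambda}+3L\epsilon_k+\frac{\epsilon_k^2}{2\lambda}.
\]
Use $y$ as a candidate in the definition of $f_\lambda(\bar x_{k+1})$. Since $\beta_kL\le\epsilon_k$ and $\beta_k\le\lambda$,
\[
2\lambda\bigl(f_\lambda(\bar x_{k+1})-f_\lambda(\bar x_k)\bigr)\le\|y-\bar x_{k+1}\|_F^2-b_k^2\le-\frac{\beta_kb_k^2}{2\lambda}+\mathcal O(\epsilon_k^2).
\]
Sum this from $k$ to $2k$. The oscillation of $f_\lambda$ on $\M$ is at most $2L\sqrt r$. Moreover $\sum\epsilon_l^2=\mathcal O(\alpha^{-2}\nu^{-2})$ and $\sum\beta_l\ge\sqrt k/(2L)$. This proves the second bound.
\end{proof}

Thus an $\varepsilon$-stationary point appears within $2k_0+\mathcal O(\varepsilon^{-2})$ iterations, where the second term depends on the network only through $\nu$.

\section{Rotation Synchronization Under Noise}
We now take $\M=\SO(d)$ and view $\vx$ as the $d\times nd$ matrix $[x_1\ \cdots\ x_n]$. Given measurements $C_{ij}=C_{ji}^\top$ of the relative rotations $x_i^\top x_j$, the least-squares problem is
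\begin{equation}\label{eq:sync}
\min_{\vx\in\SO(d)^n}\ \sum_{i,j}\|x_i^\top x_j-C_{ij}\|_F^2 .
\end{equation}
It is equivalent to maximizing $F(\vx)=\tr(\vx\bC\vx^\top)$, where $\bC$ is the block matrix $(C_{ij})$. A change in the diagonal blocks of $\bC$ alters $F$ only by a constant.

We call a symmetric $nd\times nd$ matrix $\bL\succeq0$ a \emph{certificate} if its kernel is the row space of some $\bm z\in\SO(d)^n$. Its condition number $\kappa(\bL)$ is the ratio of its largest to its smallest nonzero eigenvalue. If a positive multiple of a certificate agrees with $-\bC$ off the block diagonal, then \eqref{eq:sync} is equivalent to minimizing $\tr(\vx\bL\vx^\top)$.

\begin{thm}[The threshold for certificates]\label{thm:block}\leavevmode
\begin{enumerate}
\item[(i)] If $\bL$ is a certificate with $\kappa(\bL)\le1+\frac1{51d}$, then $\tr(\vx\bL\vx^\top)$ is benign on $\SO(d)^n$.
\item[(ii)] For every $d\ge3$ there is a certificate with $n=d$ and $\kappa(\bL)=1+\frac4{d-2}$ for which this function has a local minimizer that is not global.
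\end{enumerate}
\end{thm}
\begin{proof}
We use uniform $\pi$.

(i) Replacing $x_i$ by $x_iz_i^\top$, we may assume that all $z_i=I$. After scaling, $\cL\vx=\vx\bL$ satisfies $(1-\eta)\V(\vxi)\le\ip{\vxi}{\cL\vxi}_\pi\le\V(\vxi)$ with $\eta=1/(51d)$. Let $\vx$ be second-order critical with $\V(\vx)>0$. Lemma~\ref{lem:local} gives \eqref{eq:spread}.

Let $v=\|x_i-x_j\|_F^2/4$ for independent uniform $i,j$, so that $\V(\vx)=2\E v$. We apply Lemma~\ref{lem:trace} with $K_{ij}=1/n$ and obtain
\[
0\le\sum_\Gamma H[\vxi^\Gamma]\le\sum_\Gamma\V(\vxi^\Gamma)-(2d-2)(1-\eta)\V(\vx)=4\bigl(1+(d-1)\eta\bigr)\E v-4\E v^2 .
\]
Hence $\E v^2\le\frac{52}{51}\E v$. This gives $\E v\le\frac{52}{51}$, and then $\E v^2-\E v\le52/51^2<1/50$. That contradicts Lemma~\ref{lem:plane}.

(ii) Let $x_i=I-2e_ie_i^\top$ for $1\le i\le d$. These matrices have determinant $-1$, but a common reflection on the left moves them to $\SO(d)$ and preserves every cost $\tr(\vx\bL\vx^\top)$. Their mean is $sI$ with $s=1-2/d$.

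Let $\Pi$ be the orthogonal projection onto the complement of $\mathcal K=\{(U+Vx_i)_i:U,V\in\R^{d\times d}\}$. Set
\[
(\cL\vxi)_i=\xi_i-\hat\xi+\eta(\Pi\vxi)_i,\qquad\eta=\frac4{d-2}.
\]
This operator commutes with left multiplication by any matrix, so it has the form $\vxi\mapsto\vxi\bL$. Its kernel consists of the constant tuples, and its other eigenvalues are $1$ and $1+\eta$. So $\bL$ is a certificate with the stated condition number.

The matrix $x_i^\top(\cL\vx)_i=I-sx_i$ is symmetric, so $\vx$ is a critical point. Its cost is positive. A tangent vector $\xi_i$ has zero diagonal, is symmetric on row and column $i$, and is skew-symmetric elsewhere. Therefore $\ip{x_i}{\xi_i^\top\xi_i}=\|\skw\xi_i\|_F^2$, and
\[
H[\vxi]=\eta\|\Pi\vxi\|_\pi^2-\|\hat\xi\|_F^2+\frac sd\sum_i\|\skw\xi_i\|_F^2 .
\]
Each entry of $\skw\xi_i$ is nonzero for at most $d-2$ values of $i$. By Cauchy--Schwarz, the last term is at least $\|\skw\hat\xi\|_F^2$.

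Next let $G=\sym\hat\xi$, and let $G^{(i)}$ be $G$ with row and column $i$ set to zero. Put
\[
y_i=2e_ie_i^\top G-\frac2{d-2}G^{(i)} .
\]
Then $\sum_iy_i=0$ and $y_ix_i=y_i$, so $\bm y\perp\mathcal K$. Also $\ip{y_i}{\xi_i}=\ip G{\xi_i}$ and $\|\bm y\|_\pi^2=\eta(1-1/d)\|G\|_F^2$. Thus $\|G\|_F^2=\ip{\bm y}{\Pi\vxi}_\pi$, which gives $\|G\|_F^2\le\eta(1-1/d)\|\Pi\vxi\|_\pi^2$. Altogether,
\[
H[\vxi]\ge\frac\eta d\|\Pi\vxi\|_\pi^2 .
\]

A null direction thus has the form $\xi_i=U+Vx_i$, and tangency makes every $Ux_i+V$ skew-symmetric. Subtracting gives $\sym(U(e_ie_i^\top-e_je_j^\top))=0$ for all $i,j$. For $d\ge3$ this forces $U=0$, and then $V$ is skew-symmetric. So the Hessian is positive definite transversally to the orbit of common left rotations, and $\vx$ is a local minimizer.
\end{proof}

Part (ii) shows that the dimension-free threshold of Theorem~\ref{thm:main} does not extend to matrix weights. We now verify the hypothesis of part (i) for two noise models. The Gaussian case uses the leave-one-out idea of \cite{zb,lingA}.

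\begin{cor}\label{cor:noise}
Let $C_{ij}=z_i^\top z_j+E_{ij}$ for all $i,j$, where $z_i\in\SO(d)$, $E_{ji}=E_{ij}^\top$ and $E_{ii}=0$.
\begin{enumerate}
\item[(i)] If $\|E_{ij}\|_\op\le1/(250d)$ for all $i,j$, then \eqref{eq:sync} is benign.
\item[(ii)] Let the blocks $E_{ij}$, $i<j$, have independent $N(0,\sigma^2)$ entries. There is an absolute constant $c>0$ such that \eqref{eq:sync} is benign with probability at least $1-1/n$ whenever
\[
\sigma\le\frac{c\sqrt n}{d\,(\sqrt d+\sqrt{\log n})}.
\]
\end{enumerate}
\end{cor}
\begin{proof}
We may assume that all $z_i=I$. Then $\bC=\mathbf J+\bE$, where every block of $\mathbf J$ is $I$. Let $\vw$ maximize $F$, let $\epsilon=1/(250d)$, and put $\mu(\vw)=\max_i\|(\vw\bE)_i\|_\op$. We first show that the problem is benign if
\begin{equation}\label{eq:good}
\|\bE\|_\op\le n\epsilon,\qquad\mu(\vw)\le n\epsilon .
\end{equation}
Both bounds hold in case (i).

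Write $\V=\V(\vw)$, and choose $j$ with $\|w_j-\hat w\|_F^2\le\V$. Comparing $\vw$ with the constant tuple $\bm q=(w_j,\dots,w_j)$ gives
\[
n^2\V\le\|\bE\|_\op\|\vw-\bm q\|_F\|\vw+\bm q\|_F\le n\epsilon\sqrt{2n\V}\cdot2\sqrt{nd}.
\]
So $\V\le8d\epsilon^2\le0.04\epsilon$. By first-order optimality, $S_i=w_i^\top(\hat w+(\vw\bE)_i/n)$ is symmetric. Its singular values are within $\V+\epsilon$ of one. Its determinant is positive, because $\|w_iS_i-w_j\|_\op\le\sqrt\V+\epsilon<1$. Second-order optimality in $w_i$ shows, as in Lemma~\ref{lem:local}, that any two eigenvalues of $S_i-I/n$ have a nonnegative sum. So $S_i$ has at most one negative eigenvalue, and hence none.

Put $\bL=\operatorname{Diag}(S_1,\dots,S_n)-\bC/n$. Then $\vw\bL=0$, and $\bL$ is within $2.04\epsilon$ of the projection $I-\mathbf J/n$ in operator norm. By Weyl's inequality, $\bL$ is a certificate whose nonzero eigenvalues are within $2.04\epsilon$ of one. Hence $\kappa(\bL)\le1+4.1\epsilon<1+1/(51d)$, and Theorem~\ref{thm:block}(i) applies.

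For (ii) we need a stability estimate. Let $\dist(\vx,\vw)=\min_{Q\in\SO(d)}\|\vx-Q\vw\|_F$. Under \eqref{eq:good},
\[
F(\vw)-F(\vx)=n\tr(\vx\bL\vx^\top)\ge\tfrac{n^2}2\V\bigl((x_iw_i^\top)_i\bigr)\ge\tfrac n4\dist(\vx,\vw)^2 .
\]
Suppose that $\vx$ is a maximizer for $\bC+\mathbf P$, where $\mathbf P$ is symmetric and $\|\mathbf P\|_\op\le n/8$. Then the left side is at most $2\|\vx\mathbf P\|_F\dist(\vx,\vw)+\frac n8\dist(\vx,\vw)^2$. Therefore
\begin{equation}\label{eq:stab}
\dist(\vx,\vw)\le16\|\vx\mathbf P\|_F/n .
\end{equation}

Let $\bE^{(i)}$ keep only the $i$-th block row and column of $\bE$. For $\theta\in\{0,\frac1n,\dots,1\}$, let $\vw^\theta$ be a maximizer for the noise $\theta\bE$. Let $\vw^{\theta,i}$ be a maximizer for $\theta(\bE-\bE^{(i)})$, chosen as a measurable function of that matrix. By independence, $(\vw^{\theta,i}\bE)_i$ has i.i.d.\ $N(0,(n-1)\sigma^2)$ entries. Put $b=C\sigma\sqrt n(\sqrt d+\sqrt{\log n})$ for a large absolute $C$. Standard Gaussian norm bounds and a union bound show that, with probability at least $1-1/n$,
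\[
\|\bE\|_\op\le b,\qquad\|(\vw^{\theta,i}\bE)_i\|_\op\le b\quad\text{for all }\theta,i .
\]
For small $c$ we have $3b\le n\epsilon$. Note that each $\|(\vx\bE)_i\|_\op$ is $b$-Lipschitz in $\vx$ for $\dist$.

We prove by induction that $\mu(\vw^\theta)\le2b$. At $\theta=0$ all maximizers agree up to a rotation, so this holds. Assume it at $\theta$, and let $\theta'=\theta+1/n$. By \eqref{eq:stab} with $\mathbf P=\bE/n$,
\[
\dist(\vw^{\theta'},\vw^\theta)\le16b\sqrt{nd}/n^2\le1 .
\]
So $\mu(\vw^{\theta'})\le3b$, and \eqref{eq:good} holds at $\theta'$. Now apply \eqref{eq:stab} at $\theta'$ with $\mathbf P=-\theta'\bE^{(i)}$. We have $\|\bE^{(i)}\|_\op\le b$ and $\|\vw^{\theta',i}\bE^{(i)}\|_F\le2b\sqrt d$, so $\dist(\vw^{\theta',i},\vw^{\theta'})\le1$. Hence $\|(\vw^{\theta'}\bE)_i\|_\op\le2b$ for every $i$, which completes the induction. At $\theta=1$ we obtain \eqref{eq:good}.
\end{proof}

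For fixed $d$, the noise level in (ii) is of order $\sqrt{n/\log n}$. This is the order at which \cite{zb,lingA} prove that the semidefinite relaxation is tight.

\section{Concluding Remarks}
A fixed amount of spectral expansion makes consensus benign on every rotation group. With it, a perturbed DRSM converges from every initialization in $\M^n$, and the same geometric lemma handles rotation synchronization without relaxation.

We have not found the optimal constants. On the circle any condition number below $2$ suffices \cite{rw,mcrae}, and the best constant valid for all $d$ remains open. The burn-in in Theorem~\ref{thm:drsm} is a polynomial of high degree. Since \eqref{eq:strict} does not involve $n$, it is natural to ask whether a polylogarithmic dependence on $n$ is possible on expanders. We also do not know whether the dependence on $d$ in Corollary~\ref{cor:noise} is necessary.

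\end{document}
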